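# On the least work of an information engine with a precise nonlinear sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurements lower the work needed to drive a thermodynamic transition. For an overdamped particle under continuous nonlinear observation, Taghvaei et al. (2021) bounded this work by a Wasserstein term and an information term. They left open the tight bound and the optimal control beyond the linear Gaussian case. We obtain both asymptotically, for small measurement noise $\sigma$, for every smooth bi-Lipschitz sensor with bounded derivatives, in any dimension, and for all end-point distributions of finite variance and entropy. The Wasserstein term is replaced by the cost of a Schrödinger bridge at one third of the bath temperature, with a potential proportional to the nuclear norm of the sensor's Jacobian. When this norm attains its maximum, the least work over a fixed horizon has magnitude of order $\sigma^{-1}$, and the bridge cost determines it up to $O(\sigma^{-1/4})$. We construct a feedback law with this performance that reaches the target distribution to any prescribed accuracy.

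## I. Introduction

Maxwell's demon turns observations of a thermal system into work. In stochastic thermodynamics the exchange is limited to $k_BT$ per nat of information [2]. Finite duration imposes a second limit. Without feedback, moving an overdamped ensemble from $p_0$ to $p_f$ in time $t_f$ requires the work [3]

$$\boxed{\mathcal W\ge\Delta\mathcal F+\frac{\gamma}{t_f}\mathrm W_2^2(p_0,p_f)}$$

where $\Delta\mathcal F$ is the change of free energy, $\gamma$ the friction coefficient and $\mathrm W_2$ the Wasserstein distance. This bound is tight.

Taghvaei, Movilla Miangolarra, Fu, Chen and Georgiou [1] combined the two limits for a particle observed continuously through a nonlinear sensor $h$:

$$\boxed{\mathcal W\ge\Delta\mathcal F+\frac{\gamma}{t_f}\mathrm W_2^2(p_0,p_f)-k_BT(\mathcal I-\mathcal I_f)}\tag{1}$$

Here $\mathcal I$ is the information acquired and $\mathcal I_f$ the information left at the end. The Wasserstein term accounts for moving the ensemble, but not for the dissipation incurred in using the information. Tight bounds and optimal controls outside the linear Gaussian setting are posed as a problem in [1].

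Optimal protocols are known for linear models and harmonic traps [1], [4], [5], including recent finite-horizon solutions with repeated measurements [6], [7]. As noted in [7], its closed form is lost when the quality of the detector depends on position. Optimal transport gives bounds, and exact optima, for bipartite systems whose joint end-point distributions are prescribed [8], [9]. Alternative information terms are compared in [10]. These works do not determine the least work for a given nonlinear sensor that is read continuously.

We determine it for smooth bi-Lipschitz sensors with small noise $\sigma$. Such a sensor makes available, at the location $x$, the power

$$P(x)=\sqrt{\frac{2(k_BT)^3}{27\gamma}}\;\frac{s(x)}{\sigma},$$

where $s(x)$ is the sum of the singular values of $\nabla h(x)$. Harvesting this power forces the estimate of the position to diffuse like a particle at temperature $T/3$. If $s$ attains its maximum, $t_f$ is fixed, and $p_0,p_f$ have finite variance and entropy, the least work is

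$$\boxed{\mathcal W^*=\inf\,\mathbb E\int_0^{t_f}\big(\gamma|b_t|^2-P(M_t)\big)dt+O(\sigma^{-1/4})}$$

The infimum is over processes $dM_t=b_t\,dt+\sqrt{2k_BT/(3\gamma)}\,dW_t$ leading from $p_0$ to $p_f$. This formula is one end of a family of asymptotically tight inequalities, whose other end is (1).

Section II recalls Schrödinger bridges, and Section III sets up the model and its entropy balance. Section IV states and proves the main result. Section V evaluates the least work to two orders when the sensitivity has a single peak. Section VI lists what remains open.

## II. Preliminaries on optimal mass transport and Schrödinger bridges

A *steering* from $q$ to $p$ over $[0,\tau]$, with noise level $\nu$, is a process in $\mathbb R^n$ satisfying

$$dM_t=b_t\,dt+\nu\,dW_t,\qquad M_0\sim q,\quad M_\tau\sim p.$$

It may be defined on any filtered probability space, with $W$ a Brownian motion and $b$ progressively measurable. Its *energy* is $\mathbb E\int_0^\tau|b_t|^2dt$. For $\nu=0$ the least energy is $\mathrm W_2^2(q,p)/\tau$ [11].

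For $\nu>0$ we use the following classical result [12], [13]. Let $k_t$ be the density of $\nu W_t$. Suppose that some coupling of $q$ and $p$ has finite relative entropy with respect to $q(dx)k_\tau(y-x)dy$. Then the least energy is $2\nu^2$ times the least such relative entropy. It is attained by the *Schrödinger bridge*, whose drift is

$$b_t=\nu^2\nabla\log(k_{\tau-t}*\vartheta)(M_t)\tag{2}$$

for a function $\vartheta\ge0$ that vanishes wherever $p$ does. Bridges in thermodynamic control without feedback are discussed in [14].

We write $\mathcal H$ for differential entropy and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Proposition II.1.** *Let $q,p$ have finite second moments, let $\mathcal H(p)$ be finite, and let $\tau\le1$. The bridge from $q$ to $p$ has energy at most*

$$\big(\mathrm W_2(q,p)/\sqrt\tau+C\big)^2,$$

*where $C$ depends only on $n$, $\nu$ and bounds on $|\mathcal H(p)|$ and on the second moment of $p$.*

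*Proof.* Let $(x,y_0)$ be an optimal coupling, and let $y'=y_0+\sqrt\tau N$ with $N$ an independent standard Gaussian. Draw $y$ from the conditional law of $y_0$ given $y'$. Then $y\sim p$ and $\|y-y_0\|_2\le2\sqrt{n\tau}$.

By data processing, $I(x;y)\le I(y_0;y')\le C-\frac n2\log\tau$, so that $\mathcal H(y|x)\ge\frac n2\log\tau-C$. The relative entropy of the coupling $(x,y)$ is therefore

$$\frac{\mathbb E|x-y|^2}{2\nu^2\tau}+\frac n2\log(2\pi\nu^2\tau)-\mathcal H(y|x)\le\frac{(\mathrm W_2(q,p)+2\sqrt{n\tau})^2}{2\nu^2\tau}+C.\qquad\blacksquare$$

## III. Stochastic thermodynamic model

The position $X_t\in\mathbb R^n$ and the record $Z_t\in\mathbb R^d$ obey

$$\gamma\,dX_t=-\nabla U_t(X_t)\,dt+\sqrt{2\gamma k_BT}\,dB_t,\qquad dZ_t=h(X_t)\,dt+\sigma\,dV_t.$$

Here $X_0\sim p_0$ has finite second moment, $Z_0=0$, $h$ is Lipschitz, and $(B,V)$ is a standard Brownian motion for the underlying filtration. The controller knows $\mathcal Z_t$, which is generated by the record up to time $t$ and by a random seed independent of $(X_0,B,V)$.

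A protocol $U$ is *admissible* if:

- it is progressively measurable with respect to $(\mathcal Z_t)$;
- it is $C^2$ in $x$, with Hessian bounded by a deterministic constant;
- $\mathbb E\int_0^{t_f}|\nabla U_t(X_t)|^2dt<\infty$.

The Hessian bound is arbitrary, and the constants in our results do not depend on it.

The potential jumps from a fixed $U_0$ at the start and to a fixed $U_f$ at the end. Both are continuous with at most quadratic growth. The average work is given by the first law,

$$\mathcal W=\mathbb E\,U_f(X_{t_f})-\mathbb E\,U_0(X_0)+\mathcal Q,\qquad \mathcal Q=\frac1\gamma\,\mathbb E\int_0^{t_f}\big(|\nabla U_t|^2-k_BT\Delta U_t\big)(X_t)\,dt,$$

where $\mathcal Q$ is the heat released. For protocols differentiable in time, Itô's formula identifies $\mathcal W$ with the work $\mathbb E\int\partial_tU\,dt$ of [1], end jumps included.

The free energy is $\mathcal F(U,p)=\int Up-k_BT\mathcal H(p)$. Following [1], [15], the information terms are

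$$\mathcal I=\frac1{2\sigma^2}\mathbb E\int_0^{t_f}\big|h(X_t)-\mathbb E[h(X_t)|\mathcal Z_t]\big|^2dt,\qquad \mathcal I_f=\mathcal H(X_{t_f})-\mathcal H(X_{t_f}|\mathcal Z_{t_f}).$$

In the rest of this section and in all proofs, we choose units of length and energy so that $\gamma=k_BT=1$. We put $f=-\nabla U$ and write $\|\xi\|^2=\mathbb E\int|\xi_t|^2dt$ for a process $\xi$.

We will need to vary the information available at time zero. Let $\mathcal G_t$ be generated by a time-zero $\sigma$-field $\mathcal G_0$ and the record up to $t$, and suppose that $U$ is adapted to it. Let $\langle\cdot\rangle$ denote conditional expectation given $\mathcal G_t$, and $\pi_t$ the conditional law of $X_t$. Define $\mathcal I^{\mathcal G}$ like $\mathcal I$, with $\mathcal G_t$ in place of $\mathcal Z_t$.

The innovation $d\bar V=\sigma^{-1}(dZ-\langle h\rangle dt)$ is a $\mathcal G$-Brownian motion. For $\varphi$ with bounded first and second derivatives, the filtering equation [16, Thm. 8.1] reads

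$$d\langle\varphi\rangle=\langle f\cdot\nabla\varphi+\Delta\varphi\rangle\,dt+\sigma^{-1}\big\langle\varphi\,(h-\langle h\rangle)\big\rangle\cdot d\bar V.\tag{3}$$

**Proposition III.1.** *Let $U$ be admissible and $\mathcal H(X_0|\mathcal G_0)$ finite. Put $\Delta\mathcal H=\mathcal H(X_{t_f}|\mathcal G_{t_f})-\mathcal H(X_0|\mathcal G_0)$. Then*

$$\|\nabla\log\pi(X)\|^2+\mathbb E\int\nabla\!\cdot\! f\,dt\le\mathcal I^{\mathcal G}+\Delta\mathcal H<\infty.\tag{4}$$

*Consequently, with $v=f-\nabla\log\pi$ and $\mathcal D=\|v(X)\|^2$,*

$$\mathcal Q\ge\mathcal D-\mathcal I^{\mathcal G}-\Delta\mathcal H.\tag{5}$$

**Remark III.1.** For smooth filters this is the entropy balance of [17], [1]. We prove the inequality so that no regularity of the filter has to be assumed.

*Proof.* Let $\xi$ be an independent variable with density proportional to $\exp(-\sqrt{1+|\xi|^2})$. Put $Y_t=X_t+r\xi$, and let $\rho_t$ be the density of $Y_t$ given $\mathcal G_t$. The first two derivatives of the smoothing kernel are bounded by a multiple of the kernel. By Jensen's inequality, $|\log\rho_t(y)|\le C_r(1+|y|+\langle|X_t|\rangle)$.

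Apply (3) to $\rho_t(y)$ and Itô's formula to $-\rho\log\rho$, take expectations, and integrate over $y$. The preceding bounds justify Fubini's theorem and integration by parts, and we obtain

$$\mathcal H(Y_t|\mathcal G_t)\Big|_0^{t_f}=J_r-\mathbb E\int f(X)\cdot\nabla\log\rho(Y)\,dt-\frac1{2\sigma^2}\big\|\mathbb E[h(X)|\mathcal G,Y]-\langle h\rangle\big\|^2,$$

where $J_r=\|\nabla\log\rho(Y)\|^2$.

The last term is at least $-\mathcal I^{\mathcal G}$. Since $f$ is Lipschitz, replacing $f(X)$ by $f(Y)$ changes the middle term by $O(r\sqrt{J_r})$. After this replacement, the middle term equals $\mathbb E\int\nabla\!\cdot\! f(Y)\,dt$. Also $\mathcal H(Y_0|\mathcal G_0)\ge\mathcal H(X_0|\mathcal G_0)$. Hence $J_r$ stays bounded as $r\to0$.

Under $\mathrm W_2$ convergence, Fisher information is lower semicontinuous and entropy is upper semicontinuous. Entropy is also bounded above in terms of the second moment. Fatou's lemma therefore gives (4).

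Finite Fisher information allows the integration by parts

$$\langle\nabla\!\cdot\Xi\rangle=-\langle\Xi\cdot\nabla\log\pi\rangle\tag{6}$$

for $\mathcal G_t$-measurable $C^1$ fields with $\Xi\in L^2(\pi_t)$ and $\nabla\!\cdot\Xi\in L^1(\pi_t)$. Taking $\Xi=f$ shows that the left side of (4) equals $\mathcal D-\mathcal Q$, which proves (5). $\blacksquare$

By (6), $\langle f\rangle=\langle v\rangle$. Also, the generator $f\cdot\nabla_x+\Delta_x$ may be replaced by $v\cdot\nabla_x$ inside $\langle\cdot\rangle$.

## IV. Continuous measurements with a nonlinear sensor

We make three assumptions.

- **(A1)** $h$ is $C^4$, and its derivatives of orders one to four are bounded.
- **(A2)** $|h(x)-h(y)|\ge c|x-y|$ for some $c>0$ and all $x,y$.
- **(A3)** $p_0$ and $p_f$ have finite second moment and finite entropy.

Define the *sensitivity* $s=\operatorname{tr}\sqrt{\nabla h^\top\nabla h}$. For $\mu\in(0,1]$, put

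$$\nu^2=\frac{2\mu k_BT}{3\gamma},\qquad P(x)=\frac{\gamma\nu^3}{2\sigma}s(x),\qquad \mathcal S_\mu=\inf\,\mathbb E\int_0^{t_f}\big(\gamma|b_t|^2-P(M_t)\big)dt.$$

The infimum is over steerings from $p_0$ to $p_f$ with noise level $\nu$. Let $\bar P=\sup P$ and $\mathcal K=\mathcal S_\mu+\bar Pt_f\ge0$, and write $\Delta\mathcal F=\mathcal F(U_f,p_f)-\mathcal F(U_0,p_0)$.

**Proposition IV.1 (main result).** *Assume (A1)–(A3) and fix $\mu\in(0,1]$. There are $C,\sigma_0>0$, depending only on $h,\mu,p_0,p_f,U_0,U_f,\gamma,k_BT$, such that the following holds for $\sigma\le\sigma_0$ and $t_f\ge\sqrt\sigma$, with*

$$\mathcal E=C\big[(1+t_f)\sigma^{-1/4}+\sigma^{1/4}\mathcal K\big].$$

*(i) Every admissible protocol with $\mathrm W_2(p_{X_{t_f}},p_f)\le\sqrt\sigma$ satisfies*

$$\boxed{\mathcal W\ge\Delta\mathcal F+\mathcal S_\mu-k_BT\big((1-\mu)\mathcal I-\mathcal I_f\big)-\mathcal E}\tag{7}$$

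*(ii) For every $\delta>0$, some admissible protocol has $\mathrm W_2(p_{X_{t_f}},p_f)\le\delta$ and*

$$\boxed{\mathcal W\le\Delta\mathcal F+\mathcal S_\mu-k_BT(1-\mu)\mathcal I+\mathcal E}\tag{8}$$

*(iii) Always $\mathcal K=O(t_f/\sigma)$. If $s$ attains its supremum, then $\mathcal K=O((1+t_f)\sigma^{-1/2})$, and hence $\mathcal E=O((1+t_f)\sigma^{-1/4})$.*

**Remark IV.1.** Define the least work by $\mathcal W^*=\lim_{\delta\downarrow0}\inf\{\mathcal W:\mathrm W_2(p_{X_{t_f}},p_f)\le\delta\}$. The case $\mu=1$ gives

$$|\mathcal W^*-\Delta\mathcal F-\mathcal S_1|\le\mathcal E.$$

For $\mu<1$, the proposition solves the same problem when each nat of information is charged $(1-\mu)k_BT$. The bounded term $\Delta\mathcal F$ could be absorbed into $\mathcal E$, and is kept for comparison with (1).

**Remark IV.2.** At $\mu=0$ the definition gives $\mathcal S_0=\gamma\mathrm W_2^2/t_f$, and (7) without its error term is (1). Now fix $t_f$ and consider protocols with $\mathcal I\ge a/\sigma$ for some $a>0$. Since $\bar P$ is proportional to $\mu^{3/2}/\sigma$, the right side of (7) exceeds that of (1) by order $1/\sigma$ for small fixed $\mu$. Thus (1) is off at leading order for all such protocols.

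**Remark IV.3 (sensors without (A2)).** Under (A1) and (A3) alone, every protocol as in (i) satisfies $\mathcal W\ge\Delta\mathcal F+\mathcal S_1-o(t_f/\sigma)$, uniformly in $t_f\ge\sqrt\sigma$. Indeed, a protocol for $h$ is also one for the sensor $x\mapsto(h(x),\alpha x)$. This sensor satisfies (A2) and has sensitivity at most $s+n\alpha$. Apply (i) and (iii) to it, let $\sigma\to0$, and then let $\alpha\to0$.

### A. Notation and proof of (iii)

Put

$$\varepsilon=\sigma/\nu,\qquad \eta=\varepsilon^{1/4},\qquad \tau=\varepsilon^{3/4},\qquad \Pi=\bar P-P,$$

$$H=\nabla h,\qquad A=(H^\top H)^{1/2},\qquad K=A^{-1}H^\top.$$

The matrix $A$ is uniformly positive definite, and it is bounded together with three derivatives. Moreover,

$$KK^\top=I,\qquad KH=A,\qquad H=K^\top A,\qquad P=\frac{\nu^2}{2\varepsilon}\operatorname{tr}A.$$

Call $\mathbb E\int(|b|^2+\Pi(M))\,dt$ the *cost* of a steering, so that $\mathcal K$ is the least cost. We have $0\le\Pi\le C/\varepsilon$ and $|\nabla^2\Pi|\le C/\varepsilon$. It follows that $\sqrt\Pi$ is $C\varepsilon^{-1/2}$-Lipschitz. Throughout, $\varepsilon$ is small, and the constants $c,C$ are independent of $\varepsilon$, $t_f$, $\delta$ and the protocol.

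To prove (iii), fix a point $x_*$ and use the drift $-\varepsilon^{-1/2}(M-x_*)$ until time $t_f-\sqrt\sigma/2$. During this time,

$$\mathbb E|M_t-x_*|^2\le C\exp(-2t/\sqrt\varepsilon)+C\sqrt\varepsilon.$$

Finish with the bridge of Proposition II.1. The total energy is $O((1+t_f)\varepsilon^{-1/2})$, and the $\Pi$ term is $O(t_f/\varepsilon)$. If $x_*$ maximizes $s$, then $\Pi(x)\le C|x-x_*|^2/\varepsilon$, so the $\Pi$ term is also $O((1+t_f)\varepsilon^{-1/2})$. $\blacksquare$

### B. Proof of the lower bound (i)

**Step 1: side information.** Let $Y=X_0+\sqrt\varepsilon N$, with $N$ an independent standard Gaussian. Using further independent randomness, draw $M_0$ from the conditional law of $X_0$ given $Y$. Let $\mathcal G_0$ be generated by $Y$, $M_0$ and the seed. Then

$$\mathcal I^{\mathcal G}\le\mathcal I,\qquad \mathcal H(X_0|\mathcal G_0)\ge-C\log(1/\varepsilon),\qquad \mathcal H(X_{t_f}|\mathcal G_{t_f})\le C-\mathcal I_f.$$

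By (5),

$$\mathcal W\ge\Delta\mathcal F-(1-\mu)\mathcal I+\mathcal I_f+(\mathcal D-\mu\mathcal I^{\mathcal G})-C\log(1/\varepsilon).\tag{9}$$

It remains to bound $\mathcal D-\mu\mathcal I^{\mathcal G}$ from below. Write

$$m=\langle X\rangle,\qquad e=X-m,\qquad g=\frac{h(X)-\langle h\rangle}{\varepsilon},\qquad G=\nu^{-2}\langle eg^\top\rangle.$$

Then $\mathbb E|e_0|^2\le n\varepsilon$ and $\mu\mathcal I^{\mathcal G}=\frac34\|g\|^2$. Equation (3) gives

$$dm=\langle v\rangle dt+\nu G\,d\bar V=(\langle v\rangle+Gg)\,dt+\nu G\,dV.\tag{10}$$

**Step 2: the posterior is narrow.** With $\Lambda=t_f+\varepsilon\mathcal D$, we claim that

$$\mathbb E\int_0^{t_f}|e|^q\,dt\le C\varepsilon^{q/2}\Lambda,\qquad 1\le q\le\tfrac{11}2.\tag{11}$$

Fix $R\ge1$, and put $r^2=R\varepsilon$ and $k=R^{9/10}/\varepsilon$. Define the low-pass estimate $dy=k(dZ-y\,dt)$ with $y_0=h(Y)$, and its error $w=h(X)-y$. The function

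$$\psi(w)=\frac{|w|^{56}}{(r^2+|w|^2)^{27}}$$

satisfies $w\cdot\nabla\psi\ge2\psi$, $|\nabla\psi|^2\le C\psi$ and $\Delta\psi\le C\psi/|w|^2$. By Itô's formula and (6),

$$\frac d{dt}\mathbb E\psi\le-2k\,\mathbb E\psi+C\,\mathbb E\big[\sqrt\psi\,|v|\big]+Ck^2\varepsilon^2\,\mathbb E\frac{\psi}{|w|^2}.$$

Apply Young's inequality to the second term, and split the third according to whether $|w|^2\ge2Ck\varepsilon^2$. Since $(k\varepsilon^2)^{28}r^{-54}=\varepsilon R^{-9/5}$, we get

$$\frac d{dt}\mathbb E\psi\le-k\,\mathbb E\psi+Ck^{-1}\mathbb E|v|^2+Ck\varepsilon R^{-9/5}.$$

Initially $\mathbb E\psi(w_0)\le C\varepsilon R^{-27}$. Integration gives $\int\mathbb E\psi\,dt\le C\varepsilon R^{-9/5}\Lambda$, and hence $\int\mathbb P(|w|>r)\,dt\le CR^{-14/5}\Lambda$.

Let $X'_t$ be a conditionally independent copy of $X_t$ given $\mathcal G_t$. As $y_t$ is $\mathcal G_t$-measurable,

$$\int\mathbb P\big(|h(X_t)-h(X'_t)|^2>4R\varepsilon\big)dt\le CR^{-14/5}\Lambda.$$

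Since $14/5>11/4$, integration over $R$, (A2) and Jensen's inequality prove (11).

The case $q=4$ and the Cauchy–Schwarz inequality also give

$$\mu\mathcal I^{\mathcal G}\le C\varepsilon^{-1}\sqrt{t_f\Lambda}\le\tfrac12\mathcal D+Ct_f/\varepsilon.\tag{12}$$

**Step 3: a storage function.** From now on $A,H,K$ and $\nabla^2h$ are evaluated at $m$, and $\partial_m$ is the gradient in $m$ at fixed $e$. Define two cubic forms in $e$:

$$\Gamma(m,e)=Ae\cdot\partial_m(e^\top Ae)+\tfrac12He\cdot\nabla^2h[e,e],\qquad \Theta(m,e)=\int_0^\infty\Gamma\big(m,\exp(-uA)e\big)\,du.$$

Then $Ae\cdot\nabla_e\Theta=\Gamma$, and the coefficients of $\Theta$ are bounded together with two derivatives. The form $\Theta$ plays the role of a corrector in homogenization.

Let $0\le\chi\le1$ be a smooth cutoff, equal to one near the origin and supported in a small fixed ball. With $e=x-m$, set

$$\varepsilon\Phi(x,m)=\chi(e)\big(\tfrac12e^\top Ae+\Theta\big)+(1-\chi(e))|e|^2.$$

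If the ball is small enough, $c|e|^2\le\varepsilon\Phi\le C|e|^2$. Write

$$\varepsilon\Phi_x=Ae+a_1,\qquad-\varepsilon\Phi_m=Ae+a_2,\qquad h(x)-h(m)=He+\varrho.$$

The remainders $a_1,a_2,\varrho$ are $O(\min(|e|,|e|^2))$. Up to $O(|e|^3)$, they are

$$a_1\simeq\nabla_e\Theta,\qquad a_2\simeq\nabla_e\Theta-\tfrac12\partial_m(e^\top Ae),\qquad\varrho\simeq\tfrac12\nabla^2h[e,e].\tag{13}$$

Similarly, $\varepsilon\Phi_{mm}$ is the sum of $A$, a term linear in $e$, and a remainder $O(\min(|e|,|e|^2))$. Since $\langle e\rangle=0$,

$$\varepsilon\langle\Phi_{mm}\rangle=A+O(\langle|e|^{3/2}\rangle).$$

Apply Itô's formula to $\Phi(X,m)$, using the second form of (10). The stochastic integrals have mean zero by the Burkholder–Davis–Gundy inequality, because $\sup_t|e_t|\in L^2$ and $\|G\|<\infty$. Use (6) and complete the square in $v-\langle v\rangle$. This gives

$$\mathcal D-\mu\mathcal I^{\mathcal G}-\mathbb E\Phi\Big|_0^{t_f}\ge\mathbb E\int\Big(|\langle v\rangle|^2-\langle v\rangle\cdot\langle\Phi_x+\Phi_m\rangle-\tfrac14\langle|\Phi_x|^2\rangle-\tfrac34\langle|g|^2\rangle+\ell\Big)dt,\tag{14}$$

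where

$$\ell=-\langle\Phi_m\cdot Gg\rangle-\tfrac{\nu^2}2\operatorname{tr}\big(G^\top\langle\Phi_{mm}\rangle G\big).$$

By the definition of $G$, we have $\langle Ae\cdot Gg\rangle=\nu^2\operatorname{tr}(G^\top AG)$ and $\langle He\cdot g\rangle=\nu^2\operatorname{tr}(K^\top AG)$. Therefore

$$\ell=\frac{\nu^2}{2\varepsilon}\operatorname{tr}\big((G-K)^\top A(G-K)\big)-P(m)+\frac1\varepsilon\big\langle(He+K^\top a_2)\cdot g\big\rangle+\ell',$$

$$|\ell'|\le\frac1\varepsilon\big|\langle a_2\cdot(G-K)g\rangle\big|+\frac C\varepsilon|G|^2\langle|e|^{3/2}\rangle.$$

Use $|a_2|\le C|e|^{7/4}$, $\varepsilon|g|\le C(|e|+\langle|e|\rangle)$ and $\varepsilon|G|\le C\langle|e|^2\rangle$. By the inequalities of Hölder and Young, $|\ell'|$ is at most half of the first term of $\ell$, plus $C\varepsilon^{-3}\langle|e|^{11/2}\rangle$.

Now $\varepsilon g=He+\tilde\varrho$, where $\tilde\varrho=\varrho-\langle\varrho\rangle$. The third and fourth terms in (14), together with the third term of $\ell$, add up to $\varepsilon^{-2}$ times

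$$\Big\langle-\tfrac14|Ae+a_1|^2-\tfrac34|He+\tilde\varrho|^2+(He+K^\top a_2)\cdot(He+\tilde\varrho)\Big\rangle.$$

The quadratic terms cancel because $|He|=|Ae|$. Using $\langle e\rangle=0$ and (13), what remains is

$$\big\langle Ae\cdot(a_2-\tfrac12a_1)-\tfrac12He\cdot\varrho\big\rangle+O(\langle|e|^4\rangle)=\tfrac12\langle Ae\cdot\nabla_e\Theta-\Gamma\rangle+O(\langle|e|^4\rangle)=O(\langle|e|^4\rangle).$$

Finally, $|\Phi_x+\Phi_m|\le C|e|^2/\varepsilon$. So the second term in (14) is at least $-\eta|\langle v\rangle|^2-C\eta^{-1}\varepsilon^{-2}\langle|e|^4\rangle$.

Define

$$\mathcal A=\mathbb E\int\big(|\langle v\rangle|^2+\Pi(m)\big)dt,\qquad\mathcal R=\frac{\|G-K\|^2+\mathbb E|e_{t_f}|^2}\varepsilon,\qquad\mathcal B=\mathcal D-\mu\mathcal I^{\mathcal G}+\bar Pt_f.$$

Collecting the estimates and applying (11), we find $c_0>0$ such that

$$\mathcal B\ge(1-\eta)\mathcal A+c_0\mathcal R-C-C\Lambda/\eta.\tag{15}$$

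The joint penalty on drift and volatility in (15) has the form studied in [18].

**Step 4: comparison with a steering.** The process $W=\int K\,d\bar V$ is a $\mathcal G$-Brownian motion. Starting from $M_0\sim p_0$ of Step 1, let

$$dM=b\,dt+\nu\,dW,\qquad b=\langle v\rangle+\varepsilon^{-1/2}(m-M).$$

By (10), $d(m-M)=-\varepsilon^{-1/2}(m-M)\,dt+\nu(G-K)\,d\bar V$. Hence

$$\sup_t\mathbb E|m_t-M_t|^2+\varepsilon^{-1/2}\|m-M\|^2\le C\varepsilon(1+\mathcal R).$$

Split $\mathcal A=\mathcal A_1+\mathcal A_2$ at time $t_1=t_f-\tau$. The vectors $(b,\sqrt{\Pi(M)})$ and $(\langle v\rangle,\sqrt{\Pi(m)})$ differ by at most $C\varepsilon^{-1/2}|m-M|$. So the cost of $M$ up to $t_1$ is at most $(\sqrt{\mathcal A_1}+C\eta\sqrt{1+\mathcal R})^2$.

Comparing $M_{t_1}$ successively with $m_{t_1}$, $m_{t_f}$ and $X_{t_f}$ gives

$$\mathrm W_2(p_{M_{t_1}},p_f)\le\sqrt{\tau\mathcal A_2}+C\sqrt{\tau+\varepsilon\mathcal R}.$$

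Continue from time $t_1$ with the bridge of Proposition II.1. The result is a steering from $p_0$ to $p_f$. Since $\varepsilon/\tau=\eta$, Young's inequality gives

$$\mathcal K\le\big(\sqrt{\mathcal A}+C+C\sqrt{\eta\mathcal R}\big)^2+C/\eta\le(1+C\eta)\mathcal A+c_0\mathcal R+C/\eta.$$

Together with (15), this yields

$$\mathcal B\ge(1-C\eta)\mathcal K-C(1+t_f)/\eta-C\eta^3\mathcal D.$$

By (12), $\mathcal D\le2\mathcal B+Ct_f/\varepsilon$. Therefore $\mathcal B\ge(1-C\eta)\mathcal K-C(1+t_f)/\eta$, and substitution into (9) proves (7). $\blacksquare$

### C. The feedback law and proof of (ii)

The protocol spends time $2\varepsilon$ locating the particle, time $t_f-4\varepsilon$ under feedback, and time $2\varepsilon$ correcting the final distribution. We may assume $\delta\le1$.

**Step 1: a reference steering.** Put $t'=t_f-5\varepsilon$. Take a steering over $[0,t_f]$ of cost at most $\mathcal K+1$, and let $\mathcal K_2$ be the part of its cost incurred after $t'-\tau$. Its law at that time is within $\sqrt{(\tau+5\varepsilon)\mathcal K_2}+C\sqrt\tau$ of $p_f$.

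Replace the remainder by a bridge of duration $\tau$. By Proposition II.1, we obtain a steering $(M,b,W)$ from $p_0$ to $p_f$ over $[0,t']$ with

$$\|b\|^2+\mathbb E\int_0^{t'}\Pi(M)\,dt\le(1+C\eta)\mathcal K+C/\eta.\tag{16}$$

**Step 2: locating the particle.** Apply no force on $[0,2\varepsilon]$, so that no heat is released. Using $Z_t/t$ or $\mathbb Eh(X_t)$ as an estimate of $h(X_t)$, the contribution to $\mathcal I$ is at most

$$\frac C{\sigma^2}\int_0^{2\varepsilon}\min\big(1,\,t+\sigma^2/t\big)\,dt\le C\log(1/\varepsilon).$$

The controller draws $M_0\sim p_0$ from the conditional law of $X_0$ given $Z_\varepsilon$. Both $h(X_0)$ and $h(M_0)$ are within $C_q\sqrt\varepsilon$ of $Z_\varepsilon/\varepsilon$ in $L^q$. By (A2), $\|X_{2\varepsilon}-M_0\|_q\le C_q\sqrt\varepsilon$ for every finite $q$.

Restart the clock and the record at time $2\varepsilon$, and let $\mathcal G_0$ be generated by $M_0$ and the seed. The last free increment of $X$, of duration $\varepsilon$, is independent of $\mathcal G_0$ and of the earlier path. On the new clock we therefore have $\mathcal H(X_0|\mathcal G_0)\ge\frac n2\log\varepsilon$.

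**Step 3: the feedback law.** On $[0,t'+\varepsilon]$, run the following observer from $m_0=M_0$ and apply the following potential:

$$\boxed{\begin{aligned}dm&=\beta\,dt+\varepsilon^{-1}K(m)\big(dZ-h(m)\,dt\big),\\ U_t(x)&=\varepsilon^{-1}\Big[\tfrac\kappa2(x-m)^\top A(m)(x-m)+\Omega(x-m)\Big]-\beta\cdot x.\end{aligned}}$$

Here $\kappa=\nu^{-2}-\frac12\ge1$, while $\Omega$ and $\beta$ are specified next. The observer is a high-gain approximate filter of the kind studied by Picard [19]. In this subsection $m$ denotes its state, and $e=X-m$ and $\varrho$ are defined accordingly.

The error satisfies

$$de=-\varepsilon^{-1}\big[(\kappa+1)Ae+K\varrho+\nabla\Omega(e)\big]dt+\sqrt2\,dB-\nu K\,dV.\tag{17}$$

Choose $\Omega$ smooth, convex and radial, with bounded Hessian, and vanishing near the origin. Since $\varrho=O(\min(|e|,|e|^2))$, we can choose it, independently of $\varepsilon$, so that the bracket in (17) has inner product at least $c|e|^2$ with $e$. Itô's formula for $|e|^q$ then shows that $z=e/\sqrt\varepsilon$ satisfies

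$$\sup_t\mathbb E|z_t|^q\le C_q\quad\text{for all finite }q,\text{ whatever }\beta\text{ is}.\tag{18}$$

Put $u=\varepsilon^{-1}(Ae+K\varrho)$ and $W=\int K\,d\bar V$. Then $W$ is a Brownian motion known to the controller, and

$$dm=(\beta+u)\,dt+\nu K\,dV=(\beta+\langle u\rangle)\,dt+\nu\,dW.\tag{19}$$

The controller realizes the steering of Step 1 with this $W$ and $M_0$. At time $j\varepsilon$, it uses a fresh part of the seed to draw $b$ on $[(j-1)\varepsilon,j\varepsilon)$. The draw is from the conditional law given $M_0$, the earlier values of $b$, and $W$ up to $j\varepsilon$. New increments of $W$ are independent of the past, so this reproduces the joint law of $(M,b,W)$.

Set $\beta_t=0$ for $t<\varepsilon$, and afterwards

$$\beta_t=b_{t-\varepsilon}-\langle u\rangle_{t-\varepsilon}.$$

Because of the delay, $\beta$ is known at the start of each block of length $\varepsilon$. The closed loop is thus defined block by block, by equations with locally Lipschitz coefficients of linear growth. It is admissible by (18).

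Let $t^-=\max(t-\varepsilon,0)$. By (19) and (18),

$$m_t-M_{t^-}=\int_{t^-}^t\big(\langle u\rangle\,ds+\nu\,dW\big),\qquad\|m_t-M_{t^-}\|_2\le C\sqrt\varepsilon.\tag{20}$$

**Step 4: performance of the feedback law.** We measure how far the posterior is from a Gaussian by

$$\zeta=\nabla\log\pi(X)+\nu^{-2}\varepsilon^{-1}Ae.$$

By (4), $\|\zeta\|<\infty$. Call $\psi(m,z)$ *centered* if it is a polynomial of degree at most three in $z$, with coefficients bounded in $m$, and has mean zero under $N(0,\nu^2A^{-1})$.

The Ornstein–Uhlenbeck operator of this Gaussian is invertible on centered polynomials. So, as in Stein's method,

$$\psi=\nu^{-2}Az\cdot\Xi-\nabla_z\!\cdot\Xi$$

for a polynomial field $\Xi$ with bounded coefficients. By (6), $\langle\psi\rangle=\sqrt\varepsilon\,\langle\Xi\cdot\zeta\rangle$. With (18), this gives

$$\varepsilon^{-1/2}\,\mathbb E\int|\langle\psi\rangle|\,dt\le C\sqrt{t_f}\,\|\zeta\|,\qquad\|\langle\psi\rangle\|\le\eta\big(\|\zeta\|+C\sqrt{t_f}\big).\tag{21}$$

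For the second bound, use $\langle\psi\rangle^2\le\sqrt\varepsilon\langle|\zeta|^2\rangle$ where $\langle|\Xi|^2\rangle\le\varepsilon^{-1/2}$, and $\langle\psi\rangle^2\le\sqrt\varepsilon\langle\psi^2\rangle\langle|\Xi|^2\rangle$ elsewhere.

Introduce

$$\mathsf a=\frac{\|Az\|^2}\varepsilon,\qquad\mathsf s=\frac1\varepsilon\mathbb E\int\operatorname{tr}A\,dt,\qquad\mathcal N=1+t_f+\sqrt{t_f}\|\zeta\|+\eta\|\beta\|\big(\|\zeta\|+\sqrt{t_f}\big).$$

Consider $\phi=\frac12z^\top Az-\frac{\nu^2}2\log\det A$. The components of $\partial_m\phi$ are centered and even in $z$. By (17), (19) and the identity $1+\nu^2/2=(\kappa+1)\nu^2$, the drift of $\phi$ is

$$-\frac{\kappa+1}\varepsilon\big(|Az|^2-\nu^2\operatorname{tr}A\big)+\beta\cdot\partial_m\phi+\varepsilon^{-1/2}\psi_1+O(1+|z|^4),$$

$$\psi_1=Az\cdot\partial_m\phi-\tfrac12Az\cdot K\nabla^2h[z,z]-\nu^2\nabla_z\!\cdot\partial_m\phi.$$

The polynomial $\psi_1$ is odd, hence centered. Since $\mathbb E\phi$ is bounded, (21) yields

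$$|\mathsf a-\nu^2\mathsf s|\le C\mathcal N.\tag{22}$$

The cubic term of $|He+\varrho|^2$ is also odd. So the information acquired in this stage satisfies

$$\mathcal I^{\mathcal G}\le\frac{\|He+\varrho\|^2}{2\sigma^2}\le\frac{\mathsf a}{2\nu^2}+C\mathcal N\le\frac{\mathsf s}2+C\mathcal N.\tag{23}$$

Next apply (4) to this stage. Step 2 and (18) give $\Delta\mathcal H\le C$, and $\mathbb E\int\nabla\!\cdot\! f\,dt=-\kappa\mathsf s+O(t_f)$. Hence, by (6), (22) and (23),

$$\|\zeta\|^2=\|\nabla\log\pi\|^2-2\nu^{-2}\mathsf s+\nu^{-4}\mathsf a\le\big(\kappa+\tfrac12-\nu^{-2}\big)\mathsf s+C\mathcal N=C\mathcal N.$$

We have $\langle\zeta\rangle=\nu^{-2}\varepsilon^{-1}A\langle e\rangle$. Therefore both $\langle u\rangle$ and $\langle f\rangle-\beta$ are $O(|\langle\zeta\rangle|+\langle|z|^2\rangle)$, and both have norm at most $C\sqrt{\mathcal N}$. Applying Young's inequality in the definition of $\mathcal N$, we conclude that

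$$\|\beta\|\le\|b\|+C\sqrt{\mathcal N},\qquad\mathcal N\le C\big(1+t_f+\eta^2\|b\|^2\big).\tag{24}$$

The heat released in this stage is $\mathcal Q=\mathbb E\int(|f|^2+\nabla\!\cdot\! f)\,dt$. Expand $f=\beta+(f-\beta)$ and use (22) and (23):

$$\mathcal Q+(1-\mu)\mathcal I^{\mathcal G}\le\|\beta\|^2+C\|\beta\|\sqrt{\mathcal N}+C\mathcal N+\Big(\kappa^2\nu^2-\kappa+\frac{1-\mu}2\Big)\mathsf s.$$

Since $\mu=3\nu^2/2$, the last term equals $-\nu^2\mathsf s/2=-\mathbb E\int P(m)\,dt$. By (20) and the Lipschitz bound on $\sqrt\Pi$,

$$\mathbb E\int_0^{t'+\varepsilon}\Pi(m)\,dt\le(1+\eta)\,\mathbb E\int_0^{t'}\Pi(M)\,dt+C(1+t_f)/\eta.$$

Combining these estimates with (24) and (16) gives

$$\mathcal Q+(1-\mu)\mathcal I^{\mathcal G}\le(1+C\eta)\mathcal K-\bar Pt_f+C(1+t_f)/\eta.\tag{25}$$

The controller knows $\mathcal G_t$, so this stage contributes at most $\mathcal I^{\mathcal G}$ to $\mathcal I$.

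**Step 5: reaching the target.** Apply no force for a time $\varepsilon$. By (18) and (20), the resulting law $q$ has $\mathrm W_2(q,p_f)\le C\sqrt\varepsilon$. It also has $\mathcal H(q)\ge\frac n2\log\varepsilon$.

Let $p'$ be the normalized restriction of $p_f$ to a ball. Take the ball so large that $\mathrm W_2(p',p_f)\le\min(\delta/2,\sqrt\varepsilon)$ and $|\mathcal H(p')-\mathcal H(p_f)|\le1$. For the remaining time $\varepsilon$, apply the drift (2) of the bridge from $q$ to $p'$ with noise level $\sqrt2$. Its energy is at most $C$ by Proposition II.1.

This drift is a gradient. Since $p'$ has compact support, its derivative is bounded away from the final time. Switch it off during a last interval so short that the terminal law moves by at most $\delta/2$. The protocol is then admissible, and it ends within $\delta$ of $p_f$.

This stage ignores the record, so (4) applies to the bridge with $h=0$. It gives $\mathbb E\int\nabla\!\cdot\! f\,dt\le C-\mathcal H(q)$, and the heat released is at most $C\log(1/\varepsilon)$. Throughout the stage, $X$ stays within $C\sqrt\varepsilon$ of the last observer state in $L^2$. The contribution to $\mathcal I$ is therefore at most $C$.

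Add these contributions and those of Step 2 to (25). Both $\Delta\mathcal F$ and the change in mean energy are bounded, so (8) follows. $\blacksquare$

### D. Efficiency of the feedback law

Fix $t_f$ and suppose that $s$ attains its supremum. For the protocol just constructed, with $\delta\le\sqrt\sigma$, estimate (23) gives

$$k_BT\mathcal I\le\frac3{2\mu}\bar Pt_f+o(1/\sigma).$$

For the reverse inequality, compare (8) with (7) at a parameter $\mu'<\mu$. Let $\sigma\to0$ and then $\mu'\uparrow\mu$, recalling that $\bar P\propto\mu^{3/2}$.

By (7) and (8), the work output is $-\mathcal W=\bar Pt_f+(1-\mu)k_BT\mathcal I+o(1/\sigma)$. The efficiency $-\mathcal W/(k_BT\mathcal I)$ of [5], [1] therefore tends to $1-\mu/3$, whatever the shape of the sensor.

## V. Sensors with a single peak of sensitivity

Suppose that $s$ has a unique maximizer $x_*$, that $\nabla^2s(x_*)$ is negative definite, and that $\limsup_{|x|\to\infty}s(x)<s(x_*)$. Define

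$$\mathsf d(x)=\inf\Big\{\int_0^1\sqrt{s(x_*)-s(\omega)}\;|\dot\omega|\,du:\ \omega(0)=x,\ \omega(1)=x_*\Big\}.$$

**Proposition V.1.** *Under these conditions and (A1)–(A3), let $\nu^2=2k_BT/(3\gamma)$. As $\sigma\to0$, uniformly in $t_f\ge1$,*

$$\boxed{\mathcal W^*=-\frac{\gamma\nu^3s(x_*)}{2\sigma}\,t_f+\frac{\gamma\nu^{3/2}}{\sqrt\sigma}\Big[\frac{\nu^2t_f}2\operatorname{tr}\sqrt{-\nabla^2s(x_*)}+\sqrt2\int\mathsf d\,(p_0+p_f)\,dx\Big]+o\Big(\frac{t_f}{\sqrt\sigma}\Big)}$$

**Remark V.1.** The engine carries the particle to $x_*$, operates there, and then delivers it to $p_f$. The integral is the price of the two trips. The trace is the price of holding the diffusing estimate near $x_*$, and it gives the first correction to the maximal steady-state power. The two terms correspond to the Agmon distance and the harmonic ground-state energy of semiclassical analysis [20].

**Remark V.2.** For $h(x)=x+\tanh x$ on the line, $\mathsf d(x)=\log\cosh x$, and

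$$\mathcal W^*=-\frac{\gamma\nu^3t_f}\sigma+\frac{\gamma\nu^{3/2}}{\sqrt{2\sigma}}\Big[\nu^2t_f+2\int\log\cosh x\,(p_0+p_f)\,dx\Big]+o\Big(\frac{t_f}{\sqrt\sigma}\Big).$$

The end-point term is present even in a cycle, where $p_0=p_f$ and the Wasserstein term of (1) vanishes.

*Proof.* Take $x_*=0$, and put

$$w=s(0)-s,\qquad\lambda^2=\frac{\nu^3}{2\sigma},\qquad\mathsf B=\big(\tfrac12\nabla^2w(0)\big)^{1/2}.$$

Then $\Pi=\lambda^2w$ and $w(x)=|\mathsf Bx|^2+O(|x|^3)$. By Proposition IV.1, it suffices to show that

$$\mathcal K=\lambda\Big[\nu^2t_f\operatorname{tr}\mathsf B+2\int\mathsf d\,(p_0+p_f)\Big]+o(\lambda t_f).\tag{26}$$

*Lower bound.* Fix $\theta\in(0,1)$ and $a>0$. Let $\phi_2$ be a mollification of $\min((\mathsf d-a)_+,1/a)$. We have $|\nabla\mathsf d|^2\le w$ almost everywhere. A fine enough mollification therefore satisfies $|\nabla\phi_2|^2\le w/\theta$, vanishes near $0$, and is constant near infinity.

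Let $\phi_1=\varsigma(\frac12x^\top\mathsf Bx)$, where $\varsigma$ is smooth, equals the identity near $0$, has $0\le\varsigma'\le1$, and is constant beyond a small level. If this level is small enough, then $|\nabla\phi_1|^2\le w/\theta$, and the two gradients have disjoint supports. Thus $\phi=\theta(\phi_1+\phi_2)$ satisfies

$$|\nabla\phi|^2\le\theta w,\qquad|\phi|+|\Delta\phi-\theta\operatorname{tr}\mathsf B|\le C_{\theta,a}\,w.$$

Let $\chi(t)$ equal $1$ until $t_f-\lambda^{-1/2}$ and then decrease linearly to $-1$ at $t_f$. Use $|b|^2\ge-2\lambda\chi\,b\cdot\nabla\phi-\lambda^2|\nabla\phi|^2$ and Itô's formula for $\chi\phi(M)$. The cost of any steering is then at least

$$2\lambda\int\phi\,(p_0+p_f)+\mathbb E\int\big((1-\theta)\lambda^2w+2\lambda\dot\chi\phi+\lambda\nu^2\chi\Delta\phi\big)dt.$$

For large $\lambda$, the last integrand is at least $\lambda\nu^2\theta\chi\operatorname{tr}\mathsf B$. Let $\lambda\to\infty$, and then let $\theta\to1$ and $a\to0$ with ever finer mollification. This gives the lower bound in (26).

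*Upper bound.* Let $c_L(x)$ be the minimum of $\int_0^L(|\dot\omega|^2+w(\omega))\,du$ over paths from $x$ to $0$, and let $\omega^x$ be a measurable choice of minimizers. Running paths at speed $\sqrt{w+\alpha}$, with $\alpha\downarrow0$, shows that $c_L\downarrow2\mathsf d$ as $L\to\infty$. Also $c_L\le|x|^2+C$ for $L\ge1$.

Concatenate four legs. The error terms below are for fixed $L$.

1. For a time $L/\lambda$, use the drift $\lambda\dot\omega^{M_0}(\lambda t)$. Since $w$ is Lipschitz, the cost is at most $\lambda\int c_Lp_0+O(\sqrt\lambda)$. The leg ends at a centered Gaussian of variance $O(1/\lambda)$.
2. For all the time not taken by the other legs, use the drift $-\lambda\mathsf BM$. The covariance relaxes at a rate of order $\lambda$ to $\nu^2\mathsf B^{-1}/(2\lambda)$. The cost is at most $\lambda\nu^2t_f\operatorname{tr}\mathsf B+O(t_f\sqrt\lambda)$.
3. Draw $x\sim p_f$ independently, and for a time $L/\lambda$ use the drift $-\lambda\dot\omega^x(L-\lambda t)$. The cost is at most $\lambda\int c_Lp_f+O(\sqrt\lambda)$. The final law is within $O(\lambda^{-1/2})$ of $p_f$.
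4. Finish with a bridge of duration $\lambda^{-3/2}$. By Proposition II.1, its cost is $O(\sqrt\lambda)$.

Letting $\lambda\to\infty$ and then $L\to\infty$ completes the proof of (26). $\blacksquare$

## VI. Concluding remarks

For a precise, smooth, bi-Lipschitz sensor, minimizing work over feedback laws reduces asymptotically to a fully observed bridge problem. The sensor enters only through the potential $P$. The temperature $T/3$ of the bridge depends on neither the sensor nor the dimension.

Three limitations remain. First, the results are asymptotic, and the exact optimum at a fixed noise level is open. Second, we do not claim that the error $\sigma^{-1/4}$ is optimal. When the sensitivity is constant and the horizon is fixed, it is larger than the end-point dependence of $\mathcal S_1$. Third, without (A2) we have proved only the lower bound of Remark IV.3, since a matching protocol would have to cope with distant positions that the sensor cannot tell apart. Underdamped dynamics and a time-varying temperature, both raised in [1], are natural next cases.
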